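\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]
{\noindent\textbf{#1:} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newcommand{\Fin}{\hfill\rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\zin}{z^{\mathrm{in}}}

\begin{document}

\title{\textbf{A short proof of null controllability for the\\ one-dimensional two-phase Stefan problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the one-dimensional two-phase Stefan problem with one distributed control in each phase and no sign constraint on the temperatures. Ara\'ujo, Fern\'andez-Cara, L\'imaco and Souza proved that small $H^1_0$ temperatures can be driven to zero while the interface is brought to a prescribed nearby point. We give a short constructive proof of their theorem that uses no earlier controllability or observability result. The heat fluxes of an uncontrolled solution are analytic for small positive times. We cut them off in time and recover the temperatures from a power series. No smallness is needed: the result holds in any time, for all $H^1_0$ data and for all initial and final interface positions strictly between the two control regions.
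\end{abstract}

\tableofcontents

\section{Introduction}

The two-phase Stefan problem describes a material whose liquid and solid parts meet at a moving interface. Heat diffuses in both parts, and the jump of the heat flux determines the speed of the interface.

Let $L$, $T$, $d_l$, $d_r$ be positive numbers, let $0<\ell_l<\ell_r<L$, and let $\omega_l\subset\subset(0,\ell_l)$ and $\omega_r\subset\subset(\ell_r,L)$ be non-empty open sets. Denoting the interface by $\ell(t)$, we put
\[
\begin{gathered}
Q:=(0,L)\times(0,T),\qquad \mathcal O_l:=\omega_l\times(0,T),\qquad \mathcal O_r:=\omega_r\times(0,T),\\
Q_l:=\{(x,t)\in Q: x<\ell(t)\},\qquad Q_r:=\{(x,t)\in Q: x>\ell(t)\}.
\end{gathered}
\]
The temperatures $u$, $v$ and the controls $h_l$, $h_r$ are related by
\begin{equation}\label{stefan}
\left\{
\begin{array}{lll}
u_t-d_lu_{xx}=h_l1_{\omega_l}&\mbox{in}&Q_l,\\[2pt]
v_t-d_rv_{xx}=h_r1_{\omega_r}&\mbox{in}&Q_r,\\[2pt]
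u(0,t)=u(\ell(t),t)=v(\ell(t),t)=v(L,t)=0&\mbox{on}&(0,T),\\[2pt]
-\ell'(t)=d_lu_x(\ell(t),t)-d_rv_x(\ell(t),t)&\mbox{on}&(0,T),\\[2pt]
u(\cdot,0)=u_0,\quad v(\cdot,0)=v_0,\quad \ell(0)=\ell_0.
\end{array}
\right.
\end{equation}

We will prove the following:

\begin{thm}\label{main}
For all $\ell_0,\ell_T\in(\ell_l,\ell_r)$, $u_0\in H^1_0(0,\ell_0)$ and $v_0\in H^1_0(\ell_0,L)$, there are controls $(h_l,h_r)\in L^2(\mathcal O_l)\times L^2(\mathcal O_r)$ and a solution $(u,v,\ell)$ to \eqref{stefan} with
\[
\left\{
\begin{array}{l}
\ell\in H^1(0,T)\cap C^\infty((0,T]),\qquad \ell([0,T])\subset(\ell_l,\ell_r),\\[2pt]
u,\,u_x,\,u_t,\,u_{xx}\in L^2(Q_l),\qquad v,\,v_x,\,v_t,\,v_{xx}\in L^2(Q_r),
\end{array}
\right.
\]
that satisfies
\[
\ell(T)=\ell_T,\qquad u(\cdot,T)=0\ \mbox{ in }(0,\ell_T),\qquad v(\cdot,T)=0\ \mbox{ in }(\ell_T,L).
\]
\end{thm}

\begin{remark}
{\rm This contains the main theorem of Ara\'ujo, Fern\'andez-Cara, L\'imaco and Souza \cite[Theorem~1]{AFLS}. There it is assumed in addition that $u_0\ge0$, $v_0\le0$ and that $\|u_0\|_{H^1_0}+\|v_0\|_{H^1_0}+|\ell_0-\ell_T|$ is small, and the interface is found in $H^1(0,T)\cap C^1((0,T])$. Neither theorem restricts the signs of $u$ and $v$ for $t>0$. In general these signs cannot be preserved; see \cite[Section~5.1]{AFLS}.\Fin}
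\end{remark}

We now describe the related literature. The proof in \cite{AFLS} straightens the interface and derives from Carleman estimates, by compactness and uniqueness, an observability inequality adapted to the constraint on $\ell(T)$. It then builds approximate controls by duality, applies Schauder's theorem with the help of $L^4$ and H\"older estimates, and passes to the limit. Other local results for free boundaries also go through the control of a linearized system; see \cite{BFS,CSSV,FLM,GM,GZ}. The passage from the linear to the nonlinear system can often be shortened by the source term method of \cite{LTT}, for which \cite{Mar} gives a black-box version. That method is still local, and it requires a linear controllability theorem with a cost estimate.

Our proof belongs to the \emph{flatness} approach, in which a solution is written as a power series in space with Gevrey coefficients in time. Such series go back to Holmgren and Gevrey. They were used for motion planning in Stefan problems by Dunbar, Petit, Rouchon and Martin \cite{DPRM} for one phase, and by Rudolph, Winkler and Woittennek \cite{RWW} and Colle, Loh\'eac and Takahashi \cite{CLT} for two phases. As far as we know, those papers treat boundary controls and special initial states, such as steady states, and not arbitrary $H^1_0$ data.

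The argument has two ingredients, neither of which is new in itself:
\begin{itemize}
\item \emph{Analyticity in time.} Without controls, the heat fluxes are analytic for small $t>0$. Results of this kind for Stefan problems can be found in \cite{EPS,Fri}. We prove the one we need together with local existence, by Angenent's device of rescaling time with a parameter \cite{Ang}.

\item \emph{Cutting off the fluxes.} An analytic flux times a suitable Gevrey cut-off still generates a convergent series. This is how Martin, Rosier and Rouchon \cite{MRR} prove null controllability for the heat equation on a fixed domain.
\end{itemize}
Our contribution is to combine them in a formulation that treats the two walls and the two sides of the interface at once. Once the fluxes are prescribed, the interface is known and the remaining equations are linear. This is why no smallness is needed. The only results on parabolic equations that we quote are two textbook properties of the heat equation, (H1) and (H2) below.

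Section~\ref{sec:prelim} contains the reformulation and the analyticity result. Section~\ref{sec:linear} solves the linear problem with prescribed fluxes. The proof of Theorem~\ref{main} is completed in Section~\ref{sec:control}, and Section~\ref{sec:comments} records two by-products.

\section{Preliminaries}\label{sec:prelim}

We write $\R_+:=(0,\infty)$. As usual, $H^{2,1}(U)$ is the space of functions that belong to $L^2(U)$ together with their first two space derivatives and their first time derivative.

\subsection{Reformulation in a fixed domain}\label{sec:reform}

The two phases have four endpoints in all. To each endpoint we attach an unknown, a function of the distance $\xi$ to that endpoint. Put
\[
D:=\mathrm{diag}(d_l,d_l,d_r,d_r),\qquad E:=\mathrm{diag}(0,-1,1,0),\qquad m:=(0,d_l,d_r,0),
\]
and consider the following system for $z=(z_1,z_2,z_3,z_4)$ and $\ell$:
\begin{equation}\label{sys}
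\left\{
\begin{array}{l}
z_t=Dz_{\xi\xi}+\ell'(t)Ez_\xi,\\[2pt]
z(0,t)=0,\qquad \ell'(t)=m\cdot z_\xi(0,t),\\[2pt]
z(\cdot,0)=\zin,\qquad \ell(0)=\ell_0.
\end{array}
\right.
\end{equation}
No condition is imposed at $\xi=L$. This freedom takes the place of the controls.

\begin{thm}\label{reduced}
Let $\ell_0,\ell_T\in(\ell_l,\ell_r)$ and $\zin\in H^1_0(\R_+;\R^4)$. Then \eqref{sys} has a real solution in $Q$ with
\[
z\in H^{2,1}(Q)^4\cap C^0(\overline Q)^4,\qquad \ell\in H^1(0,T)\cap C^\infty((0,T]),\qquad \ell([0,T])\subset(\ell_l,\ell_r),
\]
such that $z(\cdot,T)=0$ and $\ell(T)=\ell_T$.
\end{thm}

\begin{proof}[Proof that Theorem~\ref{reduced} implies Theorem~\ref{main}]
Extend $u_0$ and $v_0$ by zero to $\R$ and apply Theorem~\ref{reduced} to
\[
\zin(\xi):=\big(u_0(\xi),\,u_0(\ell_0-\xi),\,v_0(\ell_0+\xi),\,v_0(L-\xi)\big).
\]
Define
\[
\begin{array}{lll}
u_1(x,t):=z_1(x,t),& u_2(x,t):=z_2(\ell(t)-x,t)&\mbox{in }Q_l,\\[2pt]
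v_4(x,t):=z_4(L-x,t),& v_3(x,t):=z_3(x-\ell(t),t)&\mbox{in }Q_r.
\end{array}
\]
These changes of variables preserve Lebesgue measure and are smooth for $t>0$. By the chain rule and the choice of $E$, the functions $u_1,u_2$ solve $w_t=d_lw_{xx}$ and the functions $v_3,v_4$ solve $w_t=d_rw_{xx}$. Hence they belong to $H^{2,1}(Q_l)$ and $H^{2,1}(Q_r)$, respectively. They are continuous up to the boundary, start from $u_0$ and $v_0$, respectively, and vanish at $t=T$.

Take $\chi_l,\chi_r\in C^\infty([0,L])$ with $\chi_l(0)=\chi_r(L)=1$, $\chi_l(L)=\chi_r(0)=0$, $\mathrm{supp}\,\chi_l'\subset\omega_l$ and $\mathrm{supp}\,\chi_r'\subset\omega_r$. Then
\[
u:=\chi_lu_1+(1-\chi_l)u_2,\qquad v:=\chi_rv_4+(1-\chi_r)v_3
\]
have the required regularity and the required initial and final values. They solve the first two equations of \eqref{stefan} with
\begin{equation}\label{controls}
\begin{aligned}
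h_l&:=-d_l\big[2\chi_l'\,(u_1-u_2)_x+\chi_l''\,(u_1-u_2)\big],\\
h_r&:=-d_r\big[2\chi_r'\,(v_4-v_3)_x+\chi_r''\,(v_4-v_3)\big],
\end{aligned}
\end{equation}
which are square integrable and vanish outside $\mathcal O_l$ and $\mathcal O_r$. We have $u=u_1$ near $x=0$, $v=v_4$ near $x=L$, and $u=u_2$, $v=v_3$ near the interface. Thus $z(0,t)=0$ gives the four Dirichlet conditions. Finally,
\[
d_lu_x(\ell(t),t)-d_rv_x(\ell(t),t)=-d_lz_{2,\xi}(0,t)-d_rz_{3,\xi}(0,t)=-\ell'(t),
\]
which is the Stefan condition.
\end{proof}

\subsection{Local existence and analyticity of the fluxes}\label{sec:free}

For $0<\tau\le1$, let $X_\tau$ be the Banach space of $\mathbb C^4$-valued functions in $H^{2,1}(\R_+\times(0,\tau))\cap C^0([0,\tau];H^1_0(\R_+))$, with norm
\[
\|y\|_\tau:=\max_{0\le t\le\tau}\|y(\cdot,t)\|_{H^1}+\|y_{\xi\xi}\|_{L^2}+\|y_t\|_{L^2}.
\]
We use the standard energy estimate for the heat equation (see \cite[Chapter~4]{LM}; it is obtained by testing with $y-y_{\xi\xi}$):
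\begin{itemize}
\item[(H1)] For $\zin\in H^1_0(\R_+)^4$ and $f\in L^2(\R_+\times(0,\tau))^4$, the problem $y_t-Dy_{\xi\xi}=f$, $y(\cdot,0)=\zin$ has a unique solution $y=S(\zin,f)\in X_\tau$. Moreover, $\|y\|_\tau\le C_0(\|\zin\|_{H^1}+\|f\|_{L^2})$, where $C_0$ depends only on $D$.
\end{itemize}

\begin{prop}\label{free}
Let $\zin\in H^1_0(\R_+;\R^4)$. There are $\tau\in(0,1]$ and a real $y\in X_\tau$ such that
\[
y_t=Dy_{\xi\xi}+(m\cdot y_\xi(0,t))\,Ey_\xi,\qquad y(\cdot,0)=\zin,
\]
and the function
\[
A(t):=\int_0^ty_\xi(0,s)\,ds
\]
belongs to $H^1(0,\tau)^4$ and is real-analytic in $(0,\tau)$.
\end{prop}

\begin{proof}
Consider the complex bilinear map $B(y,w):=(m\cdot y_\xi(0,t))\,Ew_\xi$. From the inequality $|y_\xi(0,t)|^2\le2\|y_\xi(\cdot,t)\|_{L^2}\|y_{\xi\xi}(\cdot,t)\|_{L^2}$ we get
\begin{equation}\label{bilinear}
\|y_\xi(0,\cdot)\|_{L^2(0,\tau)}\le\sqrt2\,\tau^{1/4}\|y\|_\tau,\qquad
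\|B(y,w)\|_{L^2}\le\sqrt2\,|m|\,\tau^{1/4}\|y\|_\tau\|w\|_\tau .
\end{equation}
For $\lambda\in\mathbb C$ close to $1$, we solve
\begin{equation}\label{scaled}
y_t=\lambda\big(Dy_{\xi\xi}+B(y,y)\big),\qquad y(\cdot,0)=\zin.
\end{equation}
The solutions in $X_\tau$ are the fixed points of
\[
\Lambda_\lambda(y):=S\big(\zin,\,(\lambda-1)Dy_{\xi\xi}+\lambda B(y,y)\big).
\]
Fix $R>0$ with $R\ge4C_0\|\zin\|_{H^1}$, so that $\|\Lambda_\lambda(0)\|_\tau\le R/4$. If $|\lambda-1|<\rho\le1/2$ and $\|y\|_\tau,\|w\|_\tau\le R$, then (H1) and \eqref{bilinear} give
\[
\|\Lambda_\lambda(y)-\Lambda_\lambda(w)\|_\tau\le C_1(\rho+R\tau^{1/4})\|y-w\|_\tau,
\]
where $C_1$ depends only on $D$. Choose $\rho$ and $\tau$ so that $C_1(\rho+R\tau^{1/4})\le1/2$. Then $\Lambda_\lambda$ is a contraction of the closed ball of radius $R$ into itself, and the same holds on every shorter time interval. Its fixed point $y^\lambda$ satisfies
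\begin{equation}\label{ybound}
\|y^\lambda\|_\tau\le2C_0\|\zin\|_{H^1}\le R/2 .
\end{equation}
The iterates $\Lambda_\lambda^n(0)$ are polynomials in $\lambda$ with coefficients in $X_\tau$, and they converge uniformly for $|\lambda-1|<\rho$. Hence $\lambda\mapsto y^\lambda\in X_\tau$ is holomorphic in this disc. We take $y:=y^1$. It is real because the iterates are, and $A\in H^1(0,\tau)^4$ by \eqref{bilinear}.

Let $t_0\in(0,\tau)$, and let $\lambda$ be real with $|\lambda-1|<\rho$ and $\lambda t_0<\tau$. The function $y(\xi,\lambda t)$ solves \eqref{scaled} for $0<t<t_0$, and its norm in $X_{t_0}$ is at most $\sqrt2\,\|y\|_\tau\le R$. By uniqueness of the fixed point, it equals $y^\lambda$ on this time interval. Therefore
\begin{equation}\label{analytic}
A(\lambda t_0)=\lambda\int_0^{t_0}y^\lambda_\xi(0,s)\,ds .
\end{equation}
By \eqref{bilinear}, the integral is a bounded linear function of $y^\lambda$. So the right-hand side is holomorphic for $|\lambda-1|<\rho$, and $A$ is analytic near $t_0$.
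\end{proof}

\section{A linear system with prescribed fluxes}\label{sec:linear}

In this section we solve the first equation of \eqref{sys}, for a given interface, from Cauchy data on $\xi=0$.

\subsection{Existence for Gevrey data}

For a compact interval $I$, let $\G(I)$ be the Gevrey class of order $3/2$. It consists of the real functions $g\in C^\infty(I)$ for which there are $M,N>0$ with
\[
|g^{(n)}|\le MN^n(n!)^{3/2}\quad\mbox{in }I,\qquad n\ge0.
\]
It contains the functions that are analytic near $I$, and it is stable under sums, products, derivatives and primitives.

It also contains cut-off functions. Indeed, let $g(t):=e^{-1/t^2}$ for $t>0$ and $g(t):=0$ for $t\le0$. For $t>0$, Cauchy's inequality on the circle $|\zeta-t|=t/2$ and the bound $r^ne^{-r}\le n!$ give
\[
|g^{(n)}(t)|\le n!\,(2/t)^ne^{-2/(9t^2)}\le3^n(n!)^{3/2}.
\]
Given $\sigma>0$, a suitable multiple $\theta$ of $t\mapsto\int_t^\infty g(s-2\sigma)g(3\sigma-s)\,ds$ therefore belongs to every $\G(I)$ and satisfies
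\begin{equation}\label{cutoff}
0\le\theta\le1,\qquad \theta=1\ \mbox{ in }(-\infty,2\sigma],\qquad\theta=0\ \mbox{ in }[3\sigma,\infty).
\end{equation}

The next result is a version of the series construction in \cite{DPRM,RWW}.

\begin{prop}\label{series}
Let $a\in\G(I)^4$ and $b\in\G(I)$. There is $Z\in C^\infty(\R\times I;\R^4)$ such that
\begin{equation}\label{cauchy}
Z_t=DZ_{\xi\xi}+b(t)EZ_\xi,\qquad Z(0,t)=0,\qquad Z_\xi(0,t)=a(t).
\end{equation}
Moreover, $Z(\cdot,t)=0$ whenever $a$ vanishes in a neighborhood of $t$ in $I$.
\end{prop}

\begin{proof}
Set
\[
Z(\xi,t):=\sum_{k\ge0}c_k(t)\frac{\xi^k}{k!},\qquad c_0:=0,\quad c_1:=a,\quad c_{k+2}:=D^{-1}\big(c_k'-bEc_{k+1}\big).
\]
All the assertions follow from this recursion once we know that the series and its termwise derivatives converge locally uniformly.

Choose $M,M',N>0$ such that $|a^{(n)}|\le MN^n(n!)^{3/2}$ and $|b^{(n)}|\le M'(N/2)^n(n!)^{3/2}$ for all $n$. Let $d:=\min(d_l,d_r)$ and take $K\ge1$ with $N+2M'K\le dK^2$. We claim that
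\begin{equation}\label{ck}
|c_k^{(n)}|\le MK^kN^n\big[(n+\lfloor k/2\rfloor)!\big]^{3/2}\qquad\mbox{for all }k,n\ge0.
\end{equation}
This is clear for $k=0$ and $k=1$. Assume it for $k$ and $k+1$, and put $p:=\lfloor k/2\rfloor+1\ge\lfloor(k+1)/2\rfloor$. For $0\le j\le n$,
\[
\binom nj\big[j!\,(n+p-j)!\big]^{3/2}\le\Big[\binom{n+p}j\,j!\,(n+p-j)!\Big]^{3/2}=\big[(n+p)!\big]^{3/2}.
\]
Leibniz's formula then yields
\begin{align*}
d\,|c_{k+2}^{(n)}|&\le|c_k^{(n+1)}|+\sum_{j=0}^n\binom nj|b^{(j)}|\,|c_{k+1}^{(n-j)}|\\
&\le MK^kN^n\big[(n+p)!\big]^{3/2}\Big(N+M'K\sum_{j=0}^n2^{-j}\Big).
\end{align*}
The last factor is at most $dK^2$, so \eqref{ck} holds for $k+2$.

With $q:=\lfloor k/2\rfloor$, we have $(n+q)!\le2^{n+q}\,n!\,q!$ and $(q!)^2\le k!$. Hence \eqref{ck} implies
\begin{equation}\label{conv}
\frac{|c_k^{(n)}|}{k!}\le M(3N)^n(n!)^{3/2}\,\frac{(2K)^k}{(k!)^{1/4}}\quad\mbox{in }I.
\end{equation}
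For each $n$, the power series $\sum_k\|c_k^{(n)}\|_{C^0(I)}\,\xi^k/k!$ thus has infinite radius of convergence, as required.
\end{proof}

\subsection{Uniqueness}

The second classical fact we use is the following (see \cite[Section~2.3.3]{Eva}):
\begin{itemize}
\item[(H2)] Let $d>0$ and let $J$ be an open interval. A distributional solution to $W_t=dW_{xx}$ in $\R\times J$ is smooth, and $W(\cdot,t)$ is real-analytic for every $t\in J$.
\end{itemize}

\begin{lem}\label{unique}
Let $J$ be an open interval, $\ell\in C^\infty(J)$, and $w\in H^{2,1}((0,r)\times J)^4$ for every $r>0$. If $w_t=Dw_{\xi\xi}+\ell'Ew_\xi$ and $w(0,\cdot)=w_\xi(0,\cdot)=0$, then $w=0$.
\end{lem}

\begin{proof}
Extend $w$ by zero to $\xi<0$. Since both traces vanish, the extension solves the same equation in $\R\times J$. For each $j$, the function $W(x,t):=w_j(x-E_{jj}\ell(t),t)$ then solves $W_t=D_{jj}W_{xx}$ and vanishes for $x<E_{jj}\ell(t)$. By (H2), $W=0$.
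\end{proof}

\section{Controllability of the free-boundary system}\label{sec:control}

We now prove Theorem~\ref{reduced}, and with it Theorem~\ref{main}.

\medskip

\begin{proof}[Proof of Theorem~\ref{reduced}]
Let $\tau$, $y$ and $A$ be given by Proposition~\ref{free} and put $\bar\ell:=\ell_0+m\cdot A$. Then $(y,\bar\ell)$ solves \eqref{sys} in $\R_+\times(0,\tau)$. Choose $\sigma>0$ so small that
\[
3\sigma<\min(\tau,T)\qquad\mbox{and}\qquad\bar\ell([0,3\sigma])\subset(\ell_l,\ell_r),
\]
and let $\theta$ be the cut-off function in \eqref{cutoff}. In $[0,T]$, define
\[
\widetilde A:=\theta A+(1-\theta)(\ell_T-\ell_0)\frac m{|m|^2},\qquad
\ell:=\ell_0+m\cdot\widetilde A=\theta\,\bar\ell+(1-\theta)\,\ell_T,
\]
where $\theta A$ and $\theta\bar\ell$ are understood to be zero for $t\ge3\sigma$. Then $\ell\in H^1(0,T)\cap C^\infty((0,T])$, $\ell(0)=\ell_0$ and $\ell(T)=\ell_T$. By convexity, $\ell$ takes its values in $(\ell_l,\ell_r)$.

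Since $A$ is analytic near $[\sigma,3\sigma]$, we have $\widetilde A\in\G([\sigma,T])^4$. Let $Z$ be given by Proposition~\ref{series} with
\[
I=[\sigma,T],\qquad a=\widetilde A',\qquad b=\ell'=m\cdot a.
\]
Then $(Z,\ell)$ satisfies the first two lines of \eqref{sys} for $\sigma\le t\le T$. Also $Z(\cdot,T)=0$, because $a=0$ in $[3\sigma,T]$.

For $0<t<2\sigma$ we have $\ell=\bar\ell$ and $\widetilde A'=y_\xi(0,\cdot)$. Lemma~\ref{unique}, applied to $y-Z$, shows that $y=Z$ in $\R_+\times(\sigma,2\sigma)$. We may therefore define $z$ in $\overline Q$ by
\[
z:=y\quad\mbox{for }0\le t<2\sigma,\qquad z:=Z\quad\mbox{for }\sigma<t\le T.
\]
This function belongs to $H^{2,1}(Q)^4\cap C^0(\overline Q)^4$ and vanishes at $t=T$, and $(z,\ell)$ solves \eqref{sys}.
\end{proof}

\section{Additional comments}\label{sec:comments}

\subsection{Size of the controls for small data}

The controls of \cite{AFLS} are small when the data are small, and so are ours. Fix $\ell_T\in(\ell_l,\ell_r)$ and put $\eta:=\|u_0\|_{H^1_0}+\|v_0\|_{H^1_0}+|\ell_0-\ell_T|$. There are $\delta,C>0$, independent of $(u_0,v_0,\ell_0)$, such that the construction gives
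\[
\|h_l\|_{L^2(\mathcal O_l)}+\|h_r\|_{L^2(\mathcal O_r)}\le C\eta\qquad\mbox{whenever }\eta\le\delta.
\]

Indeed, for small $\delta$ we can take $R=1$ in Section~\ref{sec:free}, so that $\rho$ and $\tau$ do not depend on the data. By \eqref{bilinear} and \eqref{ybound}, $|\bar\ell-\ell_T|\le C\eta$ in $[0,\tau]$. After reducing $\delta$, we can thus take $\sigma=\min(\tau,T)/4$. The right-hand side of \eqref{analytic} is bounded by $C\eta$ for $|\lambda-1|<\rho$, and Cauchy's inequality gives
\[
|A^{(n)}|\le C\eta\,n!\,(\rho\sigma)^{-n}\quad\mbox{in }[\sigma,3\sigma].
\]
Hence the proof of Proposition~\ref{series} applies with $M=C\eta$ and with $M'$, $N$, $K$ independent of the data. Now \eqref{ybound} and \eqref{conv} yield $\|z\|_{H^{2,1}(Q)}\le C\eta$, and the estimate follows from \eqref{controls}.

\subsection{Boundary controls}

In Section~\ref{sec:reform} one can also simply take $u:=u_2$ and $v:=v_3$. Then $(u,v,\ell)$ solves \eqref{stefan} with $h_l=h_r=0$, except that the conditions at the walls become
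\[
u(0,t)=k_l(t):=z_2(\ell(t),t),\qquad v(L,t)=k_r(t):=z_3(L-\ell(t),t).
\]
Here $\ell_l$ and $\ell_r$ can be chosen freely. Consequently, for any $T>0$, any $\ell_0,\ell_T\in(0,L)$ and any $H^1_0$ initial temperatures, two Dirichlet controls $k_l,k_r\in C^0([0,T])$ bring the temperatures to zero and the interface to $\ell_T$ at time $T$. Again, no sign constraint is imposed.

\end{document}
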